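\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[boxed,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bpara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\GI}{\mathbb G}
\newcommand{\B}{\mathcal B}
\newcommand{\Al}{\mathcal A}
\newcommand{\MO}{\mathscr M}
\newcommand{\ee}{\mathbf e}
\newcommand{\maxn}[1]{\|#1\|_\infty}

\begin{document}

\title{Multiband Unlimited Sampling with a Fixed Number of Channels:\\ The Clocks Set the Worst-Case Rate Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a bank of uniformly clocked modulo converters must run to capture every bounded signal with $P$ known frequency bands, in the worst case over the bands. The bank has $M$ channels with arbitrary delays, thresholds and time-invariant filters, and its sampling rates take at most $J$ distinct values. All of these may be tuned to the bands. For fixed $J\le M$ and $P\to\infty$, we prove that the least total rate is $P^{1/(2^J-1)+o(1)}$ times the Landau rate. The exponent is therefore $1$ for any fixed number of channels on one clock, $1/3$ for two clocks and $1/7$ for three. It is attained by $J$ unfiltered channels, which determine signals of any amplitude, up to an unavoidable constant, without any unfolded samples. For these unfiltered banks the rate is sharp up to absolute constants. For one channel, finite-energy signals and $P\ge2$, the worst-case factor is exactly $2(P-1)$.
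\end{abstract}

\section{Introduction}
A multiband (MB) signal occupies $P$ frequency intervals whose total length $L$ may be far smaller than their span. Stable sampling requires a rate of at least $L$, the Landau rate \cite{Landau}, and aperiodic sampling sets can approach it \cite{MM}. Practical analog-to-digital converters (ADCs), however, run on uniform clocks, and a uniform clock aliases bands onto one another. Three remedies are common. One may search for a single alias-free rate \cite{Vaughan,Akos,Tseng}. One may run delayed channels on a shared clock, which approaches the Landau rate as the number of channels grows \cite{HW,VB}. Or one may use several different clocks \cite{BF,RLH}.

The Unlimited Sensing Framework (USF) \cite{BKR} avoids saturation by folding the amplitude before sampling. For finite-energy bandlimited signals, folding loses nothing above the Nyquist rate \cite{BK,RO}. This also holds on separated nonuniform sets, and recovery is stable under an energy bound \cite{RS}. Multi-coset USF schemes for MB signals appear in \cite{GSB,GB25}, and timing offsets between channels with a common sampling step are treated in \cite{GB26}.

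Our starting point is the single-channel theorem of Shtendel and Bhandari \cite{SB}. They unfold the samples of an MB signal with known carriers at a rate of order $2^PL/P$, provided that the record begins with samples that have not folded. To recover the signal itself, they assume in addition that the rate is alias-free. They propose multi-channel architectures as the way to overcome aliasing. This leaves a basic question: \emph{what rate does complete recovery require, and how much do further channels reduce it?}

One would expect channels to help greatly. If $P$ bands of width $B$ land independently and uniformly modulo a rate $r$, the probability that $M+1$ of them overlap is at most $P^{M+1}(B/r)^M$. Since $M$ delayed channels can separate $M$ overlapping bands, this suggests a total rate of order $P^{1/M}L$. We show that the worst case is different: its exponent does not depend on $M$ at all.

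\bpara{Contributions.} Throughout, the bands are known and the converter may be designed for them.
\begin{enumerate}
\item For a fixed number of filtered channels on $J$ clocks, the worst-case rate is $P^{1/(2^J-1)+o(1)}L$ (Theorem~\ref{th:main}). In particular, no multi-coset system or common-rate filter bank of fixed size improves on the exponent of a single channel.
\item For all $P\ge2$ and $J\ge1$, a total rate $O(P^{1/(2^J-1)}L)$ suffices for $J$ unfiltered modulo channels to determine every bounded signal up to a constant (Theorem~\ref{th:upper}). No decay, fold-free prefix or amplitude bound is needed. For $J=1$, this replaces the factor $2^P/P$ of \cite{SB} by $O(P)$ and also resolves aliasing, at a rate chosen for the carriers. For finite-energy signals we give an explicit algorithm.
\item For such unfiltered banks, this rate is sharp up to an absolute constant. For one channel and finite-energy signals, the worst case is exactly $2(P-1)L$ (Theorem~\ref{th:plain}).
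\end{enumerate}

\bpara{Related Ideas.} Removing alias-free components one lattice at a time is a known technique \cite{BF,Kam}, and the repeated squaring in our analysis has a counterpart in multilevel hashing \cite{BrK}. Our unfolding argument combines Beurling's weak limits \cite{OU} with Szeg\H{o}'s pigeonhole argument for finitely valued sequences (see \cite{BSW}). The lower bounds are Kakeya-type constructions, related to those of \cite{KRS,GR}. For one clock, our construction is an instance of a phenomenon studied by Tao \cite{Tao}: sum-difference exponents approach $2$ for slopes of high arithmetic complexity. To our knowledge, the construction for several clocks and the resulting rate law are new. Theorem~\ref{th:plain}(a) uses the universal sets of Alon, Bukh and Sudakov \cite{ABS}.

\bpara{Notation.} We write $\ee(u)=\exp(2\pi\mathrm iu)$ and $\widehat x(\xi)=\int x(t)\ee(-\xi t)\,dt$, so frequencies and rates are in Hz. The Gaussian integers are $\GI=\Z+\mathrm i\Z$. Lebesgue measure is $|\cdot|$ and cardinality is $\#$. For compact $K\subset\R$, $\B_K$ denotes the bounded continuous functions whose distributional Fourier transform is supported in $K$. These are entire functions of exponential type, and Bernstein's inequality gives $\maxn{x'}\le2\pi\max_{\xi\in K}|\xi|\,\maxn{x}$.

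\section{Towards Recovery}

\bpara{Signal Model.} A \emph{$P$-band spectrum} is a union $S$ of at most $P$ compact intervals with $L=|S|>0$. We assume $P\ge2$ and consider all $x\in\B_S$. The model of \cite{SB} is the case of equal widths.

\bpara{Problem Formulation.} Let $\MO_\lambda$ reduce the real and imaginary parts modulo $2\lambda$ into $[-\lambda,\lambda)$. A \emph{bank} with $M$ channels records
\begin{equation}\label{eq:bank}
y_m[k]=\MO_{\lambda_m}\big((h_m*x)(\tau_m+k/\nu_m)\big),\qquad k\in\Z,\quad 1\le m\le M,
\end{equation}
where the filter $h_m$ is a finite complex measure. The \emph{clocks} are the distinct values among the rates $\nu_m>0$, and the \emph{total rate} is $\sum_m\nu_m$. The bank \emph{determines} $\B_S$ if any two signals in $\B_S$ with the same outputs differ by a constant. This ambiguity is inherent to folding with a common threshold, and it disappears if $0\notin S$. Define
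\[
\rho(P,J,M)=\sup_S\ \inf\ \frac{1}{|S|}\sum_m\nu_m .
\]
Here $S$ ranges over $P$-band spectra, and the infimum is over banks that determine $\B_S$ using at most $M$ channels and at most $J$ clocks.

A \emph{plain bank} has $J$ channels with rates $r_j=1/T_j$, no filters, and a common threshold $\lambda$. It observes $x$ modulo $2\lambda\GI$ on
\[
\Lambda=\bigcup_{j=1}^J(\tau_j+T_j\Z).
\]
We say that $r_1,\dots,r_J$ \emph{resolve} $K$ if, for every choice of delays, no nonzero $x\in\B_K$ vanishes on $\Lambda$. We abbreviate
\[
\gamma=P^{1/(2^J-1)}.
\]

\bpara{Solution Approach.} We first choose clocks that resolve $S\cup\{0\}$. Each clock roughly squares the fraction of the spectrum that is still aliased, which produces the exponent $1/(2^J-1)$. We then show that a signal invisible to the modulo bank has periodic samples in every channel, and that suitable clocks force these samples to be constant. Section~\ref{sec:opt} proves that further channels and filters cannot improve the exponent.

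\subsection{The Proposed Clocks}
The part of a compact set $K$ that is aliased at rate $r$ is the compact set
\[
\Al_r(K)=\{\xi\in K:\ \xi+lr\in K\text{ for some }l\in\Z\setminus\{0\}\}.
\]

\begin{lemma}\label{lem:peel}
If $x\in\B_K$ vanishes on $\tau+\Z/r$, then $x\in\B_{\Al_r(K)}$.
\end{lemma}
\begin{proof}
Let $\xi_0\in K\setminus\Al_r(K)$. Choose an open interval $I\ni\xi_0$ such that $I+lr$ misses $K$ for all $l\ne0$. If $\widehat h\in C_c^\infty(I)$, then $x\overline h$ is a Schwartz function with spectrum in $K-I$, and this set contains no nonzero multiple of $r$. Poisson summation gives
\[
0=\frac1r\sum_k(x\overline h)(\tau+k/r)=\sum_l\widehat{x\overline h}(lr)\,\ee(lr\tau)=\int x\overline h .
\]
Hence $\widehat x$ vanishes on $I$.
\end{proof}

Put $K_0=K$ and $K_j=\Al_{r_j}(K_{j-1})$. By Lemma~\ref{lem:peel}, the rates resolve $K$ whenever $K_J=\emptyset$. We find such rates by an averaging argument of Minkowski--Hlawka type.

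\begin{lemma}\label{lem:avg}
Let $g\ge0$ be measurable, $R>0$ and $\alpha\in\{0\}\cup[\frac16,\frac12]$. Then
\[
\int_{R/2}^R\ \sum_{v\in(\alpha+\Z)\setminus\{0\}}g(vr)\,dr\le c_\alpha\int_\R g,
\]
where $c_0=1$ and $c_\alpha=6$ otherwise.
\end{lemma}
\begin{proof}
Substitute $\xi=vr$ in each term. The weight of $g(\xi)$ is then $\sum1/|v|$, taken over those $v$ that have the sign of $\xi$ and satisfy $|\xi|/R\le|v|<2|\xi|/R$. Let $v_0$ be the least such $|v|$. There are at most $\lceil v_0\rceil$ terms, so the weight is at most $\lceil v_0\rceil/v_0$. This equals $1$ if $\alpha=0$. Otherwise $v_0\ge1/6$, and it is at most $6$.
\end{proof}

\begin{lemma}\label{lem:clocks}
Let $J\ge2$, let $S$ be a $P$-band spectrum, and let $K=S\cup\{0\}$. There are rates with $\sum_jr_j\le16\gamma L$ such that $K_J=\emptyset$, $r_1/r_2$ is irrational, and $|K_{j-1}|<r_j$ for every $j$.
\end{lemma}
\begin{proof}
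For compact $U$, put $g(\xi)=|U\cap(U+\xi)|$. Then $\int g=|U|^2$ and $|\Al_r(U)|\le\sum_{l\ne0}g(lr)$. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:square}
|\Al_r(U)|\le 2|U|^2/R
\end{equation}
for a set of $r\in(R/2,R]$ of positive measure.

Let $\eta=L/(2P+2)$ and $U_0=K+[-\eta,\eta]$, so that $|U_0|\le2L$. Put $R_j=2^{4-j}\gamma L$. Successively choose $r_j\in(R_j/2,R_j]$ satisfying \eqref{eq:square} for $U=U_{j-1}$ and $R=R_j$, and set $U_j=\Al_{r_j}(U_{j-1})$. Since each choice is made from a set of positive measure, we can make $r_1/r_2$ irrational. Induction gives
\[
|U_j|\le2^{1-j}L\,\gamma^{\,1-2^j}.
\]
In particular, $|U_J|\le L/(2P)<2\eta$.

If $\xi$ and $\xi+lr$ lie in a set, then $\xi+u$ and $\xi+u+lr$ lie in its $\eta$-neighborhood for $|u|\le\eta$. Hence, by induction, $K_j+[-\eta,\eta]\subset U_j$. This forces $K_J=\emptyset$. Finally, $\sum_jR_j<16\gamma L$ and $|K_{j-1}|\le2^{2-j}L<r_j$.
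\end{proof}

\subsection{Unfolding Without a Fold-Free Prefix}
We will repeatedly pass to limits as follows. Suppose that $x_n$ are uniformly bounded and have spectra in $K+[-\eta_n,\eta_n]$, with $\eta_n\to0$. By Bernstein's inequality and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to an element of $\B_K$. Translating time changes only the delays of a plain bank. The delays lie in the compact torus $\prod_j\R/T_j\Z$, so we may assume that they converge as well.

\begin{lemma}\label{lem:periodic}
Suppose that $r_1,\dots,r_J$ resolve a compact set $K$.
\begin{enumerate}
\item[(a)] There are $\eta,C>0$ such that $\maxn x\le C\sup_\Lambda|x|$ for all delays and all $x\in\B_{K+[-\eta,\eta]}$.
\item[(b)] If $x\in\B_K$ and $x(\Lambda)\subset\GI$, then each sequence $z_j[k]=x(\tau_j+kT_j)$ is periodic.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise there are $x_n\in\B_{K+[-1/n,1/n]}$ of norm $1$ whose samples, for some delays, are at most $1/n$ in modulus. Translate so that $|x_n(0)|\ge1/2$. A limit is a nonzero element of $\B_K$ with zero samples, a contradiction.

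(b) We proceed in three steps.

\emph{1) Half of the samples suffice.} Let $g\in\B_K$ vanish on $\Lambda\cap(-\infty,0)$. For large $u$, put $n=\lfloor2\pi\eta u/e\rfloor$ and
\[
w(t)=\operatorname{sinc}^n\big(2\pi\eta(t+u)/n\big),\qquad\operatorname{sinc}v=\frac{\sin v}{v}.
\]
Then $w$ has spectrum in $[-\eta,\eta]$, $w(-u)=1$, and $|w(t)|\le e^{-n}$ for $t\ge0$. Applying (a) to $gw$ gives $|g(-u)|\le C\maxn g\,e^{-n}$. Thus $g$ decays exponentially at $-\infty$, and
\[
\int_\R\frac{\log|g(t)|}{1+t^2}\,dt=-\infty .
\]
This integral is finite for every nonzero entire function of exponential type that is bounded on $\R$ \cite{Koosis}. Hence $g=0$. The same argument applies to the right half-line.

\emph{2) Prediction from a finite window.} There are $H>0$ and $0<\delta<1/2$ with the following property. If $g\in\B_K$, $\maxn g\le2\maxn x$, $a\in\R$, and $|g|\le\delta$ on either $\Lambda\cap[a-H,a)$ or $\Lambda\cap(a,a+H]$, then $|g(a)|<1/2$. Indeed, take counterexamples with $H\to\infty$ and $\delta\to0$, and translate $a$ to $0$. A limit vanishes at all sampling instants on an open half-line but not at $0$, contradicting step 1.

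\emph{3) A repeated window.} Let $\ell$ be a Lipschitz constant of $x$. By simultaneous Dirichlet approximation, there are times $s_b\to\infty$ and integers $n_{b,j}$ with
\[
\ell\,|s_b-n_{b,j}T_j|\le\delta/2\qquad(1\le j\le J).
\]
We may assume that each $n_{b,j}$ is strictly increasing in $b$. The sequences $z_j$ take finitely many values, and finitely many sampling instants lie in $[-H,0]$. Hence there are $b\ne b'$ such that
\[
e_j[k]=z_j[k+n_{b,j}]-z_j[k+n_{b',j}]\in\GI
\]
vanishes whenever $\tau_j+kT_j\in[-H,0]$.

The function $g=x(\cdot+s_b)-x(\cdot+s_{b'})$ satisfies $|g(\tau_j+kT_j)-e_j[k]|\le\delta$ for all $j,k$. Suppose that $a=\tau_j+kT_j$ is the first positive instant with $e_j[k]\ne0$. Step 2 gives $|g(a)|<1/2$, so $|e_j[k]|<1$, which is impossible. The same argument works to the left of $-H$. Thus every $e_j$ vanishes, and $z_j$ has period $|n_{b,j}-n_{b',j}|$.
\end{proof}

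\begin{theorem}[Recovery with $J$ Plain Channels]\label{th:upper}
There is an absolute constant $C_0$ with the following property. For every $J\ge1$ and every $P$-band spectrum $S$, there are rates with
\[
r_1+\dots+r_J\le C_0\,P^{1/(2^J-1)}L
\]
such that the plain bank determines $\B_S$ for every threshold and all delays. For $J\ge2$, the constant can be taken to be $16$.

Moreover, for every $A>0$ there are $\delta_0,C>0$, depending on $S$, the rates, $\lambda$ and $A$, such that the following holds. If $x_1,x_2\in\B_S$ are bounded by $A$ and their outputs differ, modulo $2\lambda\GI$, by at most $\delta\le\delta_0$, then $\maxn{x_1-x_2-c}\le C\delta$ for some $c\in2\lambda\GI$.
\end{theorem}
\begin{proof}
Normalize $2\lambda=1$ and let $K=S\cup\{0\}$. For the first claim, it suffices to find rates that resolve $K$ and satisfy, for all delays,
\begin{equation}\label{eq:rigid}
x\in\B_K,\quad x(\Lambda)\subset\GI\quad\Longrightarrow\quad x\text{ is constant}.
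\end{equation}
The case $J=1$ is proved in the supplementary material. For $J\ge2$, take the rates of Lemma~\ref{lem:clocks} and let $x$ be as in \eqref{eq:rigid}. By Lemma~\ref{lem:periodic}, each $z_j$ has a period $n_j$.

Suppose that $T_j/T_{j'}$ is irrational. For any $k,k'$, the progressions $\tau_j+kT_j+n_jT_j\Z$ and $\tau_{j'}+k'T_{j'}+n_{j'}T_{j'}\Z$ come arbitrarily close to each other. The Lipschitz function $x$ is constant on each, so $z_j[k]=z_{j'}[k']$. Every clock is incommensurate with at least one of $r_1,r_2$. Hence $x$ takes a single value $c$ on $\Lambda$. Since $0\in K$, we have $x-c\in\B_K$, and therefore $x=c$.

For stability, put $x=x_1-x_2$. If $\delta_0<1/2$ is small enough, the Gaussian integers nearest to $x(t)$ and $x(t')$ agree whenever $t,t'\in\Lambda$ and $|t-t'|\le T_1$. Otherwise, translating $t$ to $0$ and letting $\delta_0\to0$ would produce a nonconstant limit that violates \eqref{eq:rigid}. So the nearest Gaussian integer is the same, say $c$, throughout $\Lambda$. Apply Lemma~\ref{lem:periodic}(a) to $x-c$.
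\end{proof}

\subsection{Recovery Algorithm}
For $x\in\B_S\cap L^2$, recovery with these clocks is explicit. We run a prediction recursion of the kind used in \cite{RO,SB} once per channel, after subtracting the part of the signal that is already known.

Since $|K_{j-1}|<r_j$, the set $E_j=\{\ee(-\xi T_j):\xi\in K_{j-1}\}$ is a proper closed subset of the unit circle. By Runge's theorem, some polynomial $p$ is within $1/2$ of $1/z$ on $E_j$. Then $\Psi_j(z)=1-zp(z)$ satisfies $\Psi_j(0)=1$ and $|\Psi_j|\le1/2$ on $E_j$. Choose $N$ with $2^{-N}\sqrt L\,\|x\|_2<\lambda$, and let $\psi_j[l]$ be the coefficients of $\Psi_j^N$.

\begin{algorithm}[h]
{\bf Input:} samples $y_j$, sets $K_j$, filters $\psi_j$, threshold $\lambda$, start index $k_0$.\\
{\bf Result:} the reconstruction $\widetilde x$.\\
Set $\widetilde x=0$. For $j=1,\dots,J$, with $t_k=\tau_j+kT_j$:
\begin{enumerate}
\item Put $w[k]=y_j[k]-\widetilde x(t_k)$, and $g[k]=\MO_\lambda(w[k])$ for $k<k_0$.
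\item For $k\ge k_0$, put $a_k=-\sum_{l\ge1}\psi_j[l]g[k-l]$ and $g[k]=a_k+\MO_\lambda(w[k]-a_k)$.
\item Add to $\widetilde x$ the signal whose Fourier transform is $T_j\sum_kg[k]\ee(-\xi t_k)$ on $K_{j-1}\setminus K_j$ and zero elsewhere.
\end{enumerate}
\caption{Successive Unfolding of Finite-Energy MB Signals}
\end{algorithm}

The output equals $x$ for every sufficiently negative $k_0$. To see this, suppose that at stage $j$ the residual $f=x-\widetilde x$ satisfies $\widehat f=\widehat x\,\mathbf 1_{K_{j-1}}$. Its samples are congruent to $w[k]$ and tend to zero, so step 1 returns them for $k<k_0$. Next,
\[
\Big|\sum_{l\ge0}\psi_j[l]f(t_{k-l})\Big|\le2^{-N}\|\widehat x\|_1<\lambda .
\]
By induction on $k$, this gives $|f(t_k)-a_k|<\lambda$ and $g[k]=f(t_k)$. The series in step 3 equals $\sum_l\widehat f(\xi+lr_j)\ee(lr_j\tau_j)$ almost everywhere, and this is $\widehat x(\xi)$ on $K_{j-1}\setminus K_j$. The new residual therefore has Fourier transform $\widehat x\,\mathbf 1_{K_j}$. Finally, $K_J=\emptyset$.

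\section{Optimality of the Rate}\label{sec:opt}
We now construct one spectrum that defeats all slow banks simultaneously. The first lemma identifies a configuration that no choice of filters can separate.

\begin{lemma}\label{lem:null}
Consider a bank with at most $M$ channels. Let $G\subset\R$ be finite and nonempty, and let $I$ be a nondegenerate interval with $G+I\subset S$. Suppose that, for every $m$, each coset of $\nu_m\Z$ that meets $G$ contains more than $M$ points of $G$. Then some nonzero $x\in\B_S\cap L^2$ has all outputs equal to zero.
\end{lemma}
\begin{proof}
Shrink $I$ so that the translates $g+I$, $g\in G$, are disjoint. Put $H_m(\xi)=\widehat h_m(\xi)\ee(\xi\tau_m)$. For $\xi\in I$, consider the equations
\begin{equation}\label{eq:null}
\sum_{g\in\Gamma}H_m(\xi+g)\,c_g(\xi)=0,
\end{equation}
one for each channel $m$ and each class $\Gamma$ of $G$ modulo $\nu_m\Z$. There are $\#G$ unknowns and at most $M\,\#G/(M+1)$ equations, so the solution space is nonzero. The orthogonal projection onto it is measurable in $\xi$. Its first nonzero column gives a bounded, measurable, nonzero solution $c(\xi)$.

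Define $\widehat x(\xi+g)=c_g(\xi)$ for $\xi\in I$ and $g\in G$, and $\widehat x=0$ elsewhere. Then
\[
(h_m*x)(\tau_m+k/\nu_m)=\int_I\sum_{g\in G}H_m(\xi+g)\,c_g(\xi)\,\ee\big((\xi+g)k/\nu_m\big)\,d\xi .
\]
The exponential is constant on each class $\Gamma$, so the integral vanishes by \eqref{eq:null}.
\end{proof}

If the clocks are $r_1,\dots,r_J$, a suitable $G$ is any grid $s+\mathcal K_1r_1+\dots+\mathcal K_Jr_J$, where each $\mathcal K_j$ consists of $M+1$ integers. The next lemma is the core of the lower bound. It places such a grid, for every choice of clocks, inside a set whose size exponent is independent of $M$.

\begin{lemma}\label{lem:grid}
Fix $J\ge1$, $n\ge2$ and $\varepsilon>0$. For every $N\ge1$ there are a set $\mathcal C\subset\Z$ and sets $\mathcal K_1,\dots,\mathcal K_J$, each of $n$ positive integers, such that:
\begin{enumerate}
\item[(a)] $\#\mathcal C=O(N^{1-2^{-J}+\varepsilon})$ and $\max_{c\in\mathcal C}|c|=O(N^{1+\varepsilon})$, with constants depending only on $J,n,\varepsilon$;
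\item[(b)] for all real $r_1,\dots,r_J\in[0,N]$ there is $s\in\Z$ with
\[
s+\mathcal K_1r_1+\dots+\mathcal K_Jr_J+[0,1]\subset\mathcal C+[0,1].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be a large even integer, to be fixed at the end. Implied constants may depend on $J,n,D$.

\emph{1) Integers as polynomials.} Put
\[
\theta=\lfloor N^{1/D^J}\rfloor+1,\qquad\theta_j=\theta^{D^{j-1}},\qquad\boldsymbol\theta=(\theta_1,\dots,\theta_J).
\]
An integer $d\in[0,N]$ has at most $D^J$ digits in base $\theta$. Write the position of each digit in base $D$. This expresses $d$ as $p(\boldsymbol\theta)$, where $p(z_1,\dots,z_J)$ has degree less than $D$ in each variable and integer coefficients in $[0,\theta)$.

\emph{2) The multipliers.} Define
\[
q(z)=\prod_{b=1}^n(z+b),\qquad q_b(z)=\frac{q(z)}{z+b},\qquad\mathcal K_j=\{q_b(\theta_j):1\le b\le n\}.
\]
Each $\mathcal K_j$ consists of $n$ distinct positive integers. The largest element $k_*$ of these sets satisfies $k_*=O(\theta^{nD^{J-1}})=O(N^{n/D})$.

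\emph{3) The shift.} Given the rates, let $p_j$ be the polynomial representing $d_j=\lfloor r_j\rfloor$. Split it according to parity in the $j$th variable:
\[
p_j=u_j+z_jv_j,\qquad u_j\text{ and }v_j\text{ even in }z_j .
\]
Put $\sigma=-\sum_jq(z_j)v_j$ and $s=\sigma(\boldsymbol\theta)$. For $\mathbf b\in\{1,\dots,n\}^J$, the identity $q(z)=(z+b)q_b(z)$ gives
\begin{equation}\label{eq:key}
F_{\mathbf b}:=\sigma+\sum_{j=1}^Jq_{b_j}(z_j)\,p_j=\sum_{j=1}^Jq_{b_j}(z_j)\,(u_j-b_jv_j).
\end{equation}
The values $F_{\mathbf b}(\boldsymbol\theta)$ are exactly the points of $s+\sum_j\mathcal K_jd_j$. Let $\mathcal C_0$ be the set of all these values, as $\mathbf b$ and the rates vary.

\emph{4) A dimension count.} Let $V$ be the space of real polynomials in one variable of degree less than $D+n$. Define
\[
W_b=q_b\cdot\operatorname{span}\{1,z^2,\dots,z^{D-2}\}\subset V,\qquad\dim W_b=D/2 .
\]
Identify $V^{\otimes J}$ with the polynomials of degree less than $D+n$ in each of $z_1,\dots,z_J$. The $j$th summand on the right of \eqref{eq:key} lies in $V\otimes\dots\otimes W_{b_j}\otimes\dots\otimes V$, with $W_{b_j}$ in position $j$. Hence $F_{\mathbf b}$ lies in the kernel of the surjection
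\[
V^{\otimes J}\longrightarrow(V/W_{b_1})\otimes\dots\otimes(V/W_{b_J}).
\]
This kernel does not depend on the rates, and its dimension is
\[
\Delta=(D+n)^J-(D/2+n)^J .
\]
Its elements are therefore determined by some fixed set of $\Delta$ coefficients. The coefficients of $F_{\mathbf b}$ are integers of size $O(\theta)$. So, for each of the $n^J$ values of $\mathbf b$, only $O(\theta^\Delta)$ polynomials occur. Thus $\#\mathcal C_0=O(N^{\Delta/D^J})$.

\emph{5) Real rates.} For $k_j\in\mathcal K_j$ we have $0\le\sum_jk_j(r_j-d_j)\le Jk_*$. Hence (b) holds with $\mathcal C=\mathcal C_0+\{0,1,\dots,Jk_*\}$. Its size is $O(N^\beta)$, where
\[
\beta=\Big(1+\frac nD\Big)^J-\Big(\frac12+\frac nD\Big)^J+\frac nD\ \longrightarrow\ 1-2^{-J}\qquad(D\to\infty).
\]
Also, $0\le u_j(\boldsymbol\theta),v_j(\boldsymbol\theta)\le N$, so \eqref{eq:key} bounds the elements of $\mathcal C$ by $O(k_*N)=O(N^{1+n/D})$. Taking $D$ large proves (a).
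\end{proof}

\begin{theorem}[The Rate Exponent]\label{th:main}
Fix $1\le J\le M$ and $\varepsilon>0$. For all sufficiently large $P$,
\[
P^{\frac1{2^J-1}-\varepsilon}\ \le\ \rho(P,J,M)\ \le\ C_0\,P^{\frac1{2^J-1}} .
\]
The lower bound already holds for spectra made of bands of equal width and for finite-energy signals.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, apply Lemma~\ref{lem:grid} with $n=M+1$ and a small $\varepsilon'>0$. It gives $\#\mathcal C\le C_1N^\beta$ with $\beta=1-2^{-J}+\varepsilon'$. Take $N=(P/C_1)^{1/\beta}$ and $S=\mathcal C+[0,1]$. This spectrum consists of at most $P$ unit bands, so $L\le P$.

Suppose that a bank has total rate at most $N$. List its clocks as $r_1,\dots,r_J$, with repetition if there are fewer than $J$, and let $G=s+\sum_j\mathcal K_jr_j$ be the grid from Lemma~\ref{lem:grid}(b). Starting from any point of $G$ and varying only the $j$th multiplier gives $M+1$ distinct points of $G$ that are congruent modulo $r_j$. By Lemma~\ref{lem:null}, the bank misses a nonzero finite-energy signal, which cannot be constant. Therefore
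\[
\rho(P,J,M)\ge N/P=C_1^{-1/\beta}P^{1/\beta-1}.
\]
Since $1/\beta-1\to1/(2^J-1)$ as $\varepsilon'\to0$, the claim follows.
\end{proof}

The missed signal has zero samples even before folding, so the lower bound applies equally to conventional ADCs of unlimited precision. The proof of Lemma~\ref{lem:null} also covers ideal filters with bounded measurable responses. Moreover, the spectrum above has span $O(N^{1+\varepsilon'})$. For this spectrum, no bank of the given size improves on Nyquist sampling by more than a factor $O(N^{\varepsilon'})$.

For plain banks, the loss $P^{-\varepsilon}$ can be removed, uniformly in $J$.

\begin{theorem}[Plain Banks]\label{th:plain}
Let $P\ge2$.
\begin{enumerate}
\item[(a)] For every $J\ge1$ there is a $P$-band spectrum $S$ such that every plain bank with $J$ channels that determines $\B_S$ has total rate at least $P^{1/(2^J-1)}L/32$.
\item[(b)] Let $r_*(S)$ be the infimum of the rates at which one plain channel is injective on $\B_S\cap L^2$. Then the supremum of $r_*(S)/|S|$ over $P$-band spectra equals $2(P-1)$.
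\end{enumerate}
\end{theorem}
\begin{proof}
(a) For any nonzero Schwartz function $h$ and any $s\in\R$, the signal
\begin{equation}\label{eq:product}
x(t)=h(t)\,\ee(st)\prod_{j=1}^J\big(\ee(r_j(t-\tau_j))-1\big)
\end{equation}
is nonzero and vanishes on $\Lambda$. Its spectrum lies in $s+G+\operatorname{supp}\widehat h$, where $G$ is the set of subset sums of the rates. Thus $\#G\le\kappa:=2^J$. If $\gamma<8$, take $S=[0,1]$. Then \eqref{eq:product} rules out every total rate below $L$, which suffices.

Otherwise let $Q$ be the largest power of two with $4Q^{\kappa-1}\le P$. Then $Q\ge2$ and $Q\ge\gamma/8$. Following \cite{ABS}, identify the cyclic group $\mathbb F_{Q^{\kappa+1}}^\times/\mathbb F_Q^\times$ with $\Z/N\Z$, and let $\mathcal D$ consist of the classes of trace zero over $\mathbb F_Q$. Then
\[
\#\mathcal D=\frac{Q^\kappa-1}{Q-1}\le2Q^{\kappa-1},\qquad N=Q\,\#\mathcal D+1 .
\]
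Any $\kappa$ equations $\operatorname{Tr}(wa_i)=0$ have a common solution $w\ne0$, because the field has dimension $\kappa+1$. Hence $\mathcal D$ contains a translate of every set of at most $\kappa$ residues.

Let $S$ be the union of the intervals $[a,a+2]$ over integers $0\le a<2N$ with residue in $\mathcal D$. There are at most $P$ of them, and $L\le4\,\#\mathcal D$. If $\sum_jr_j\le N$, some integer $s\in[0,N)$ moves every $\lfloor g\rfloor$, $g\in G$, into $\mathcal D$ modulo $N$. Then $s+G+[0,1]\subset S$, and \eqref{eq:product} with $\operatorname{supp}\widehat h\subset[0,1]$ is missed. So the total rate must exceed $N>QL/4\ge\gamma L/32$.

(b) Let $I_1<I_2<\cdots$ be the components of $S$, and let $R>2(P-1)L$. Every $r\in(R/2,R]$ exceeds $L$. Thus $\Al_r(S)\ne\emptyset$ only if a multiple of $r$ lies in $\bigcup_{p<p'}(I_{p'}-I_p)$, a set of measure at most $(P-1)L$. By Lemma~\ref{lem:avg}, these rates have measure at most $(P-1)L<R/2$. Choose any other $r\in(R/2,R]$.

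If $x\in\B_S\cap L^2$ has samples in $2\lambda\GI$, only finitely many of them are nonzero. Their Fourier series is then a trigonometric polynomial of period $r$ that vanishes almost everywhere off $S+r\Z$. Since $r>L$, it is zero. Lemma~\ref{lem:peel} gives $x=0$. Hence $r_*(S)\le2(P-1)L$.

Conversely, for small $\eta>0$ let
\[
S=[-1,0]\cup\bigcup_{p=P-1}^{2P-3}[p,p+\eta],\qquad L=1+(P-1)\eta .
\]
Differences of interior points of $S$ cover $(P-1,2P-2]$. Every $r\le2P-2$ has a multiple $lr$ in this interval. Lemma~\ref{lem:null} with $G=\{0,lr\}$ then shows that rate $r$ fails. Let $\eta\to0$.
\end{proof}

\bpara{One Clock ($J=1$).} For $P$ bands of width $B$, the worst-case rate is $P^{2-o(1)}B$, whether the clock drives one channel or any other fixed number. For $P=2$, Theorem~\ref{th:plain}(b) gives the factor two familiar from bandpass sampling \cite{Vaughan}.

\bpara{Several Clocks ($J\ge2$).} Two plain channels need a total rate of at most $16P^{4/3}B$, and three need at most $16P^{8/7}B$. For large $P$, two channels on separate clocks therefore have a lower worst-case rate than any fixed number of filtered channels on a shared clock.

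\section{Conclusions}
For known bands and a fixed number of uniformly clocked channels, the number of distinct clocks alone determines the worst-case exponent of the sampling rate. Further channels and time-invariant filters do not lower it. Folding does not raise it, even for non-decaying signals with no unfolded samples. Several questions remain. Our noise margin comes from compactness and is not explicit, and our algorithm covers only finite-energy signals. We have not treated unknown carriers, nor the optimal rate when the number of channels per clock grows with $P$. The results are theoretical, and we report no experiments.

\section{Supplementary Material}
We prove the case $J=1$ of Theorem~\ref{th:upper}. Let $K=S\cup\{0\}$ and $R=C_0PL$, with $C_0\ge192$ to be fixed below. For $r\in(R/2,R]$, let $E_r$ be the image of $(S\cup-S)/r$ in $\R/\Z$. We will choose $r$ so that:
\begin{enumerate}
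\item[(i)] $\Al_r(K)=\emptyset$;
\item[(ii)] for every $n\ge2$, some reduced fraction $a/n$ lies outside $E_r$.
\end{enumerate}

\bpara{These conditions suffice.} By (i), $r$ resolves $K$. Let $x\in\B_K$ have samples in $\GI$. They are periodic by Lemma~\ref{lem:periodic}. Hence the samples of $\operatorname{Re}x$ form a periodic integer sequence $z[k]=\sum_\zeta c_\zeta\zeta^k$, summed over finitely many roots of unity. If $n_0$ is a period, then $c_\zeta=n_0^{-1}\sum_{k=0}^{n_0-1}z[k]\zeta^{-k}$ for $\zeta^{n_0}=1$.

Suppose that $c_\zeta\ne0$ for some $\zeta$ of order $n\ge2$. Galois conjugation gives $c_{\ee(a/n)}\ne0$ for every $a$ coprime to $n$. Sampling periodizes the spectrum, as in the Poisson identity of Lemma~\ref{lem:peel}, and $\operatorname{Re}x\in\B_{K\cup-K}$. So every such $a/n$ lies in $E_r\cup\{0\}$, contradicting (ii). Thus $z$ is constant, and the same holds for the samples of $\operatorname{Im}x$. Therefore $x-c$ vanishes on $\Lambda$ for some $c$, and $x=c$. This is \eqref{eq:rigid}.

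\bpara{Rates that violate (i).} The set $K$ is a union of at most $P+1$ intervals of total length $L$, so $|K-K|\le2(P+1)L$. By Lemma~\ref{lem:avg}, the rates that violate (i) have measure at most $2(P+1)L$.

\bpara{Rates that violate (ii).} The set $E_r$ is a union of at most $2P$ arcs whose lengths sum to $\mu\le2L/r\le1/(48P)$. Let $\phi$ be Euler's function, and let $\omega(n)$ count the distinct prime factors of $n$. An arc of length $\ell$ contains at most $\ell n+1$ multiples of $1/n$. By M\"obius inversion, it contains at most $\ell\phi(n)+2^{\omega(n)}$ reduced fractions $a/n$. If (ii) fails for $n$, then
\[
\phi(n)\le\mu n+2P\qquad\text{and}\qquad\phi(n)\le\mu\phi(n)+2P\,2^{\omega(n)} .
\]
The second inequality gives $\phi(n)\le4P\,2^{\omega(n)}$. Also,
\[
\frac{n\,2^{\omega(n)}}{\phi(n)^2}\le\prod_{p\mid n}\frac{2p}{(p-1)^2}\le6,
\]
since only the primes $2$ and $3$ contribute factors above $1$. Together these give $n\le24P\phi(n)$. The first inequality now yields $\phi(n)\le\phi(n)/2+2P$, that is, $\phi(n)\le4P$. The number of integers $n$ with $\phi(n)\le X$ is at most $C_2X$ for an absolute constant $C_2$ \cite{Bateman}. So only $4C_2P$ values of $n$, independent of $r$, need be considered.

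For each $n\ge2$ there is a reduced fraction $\alpha=a/n\in[\frac16,\frac12]$. Take $a=1$ for $n=2$, $a=(n-1)/2$ for odd $n$, $a=n/2-1$ for $4\mid n$, and $a=n/2-2$ otherwise. Lemma~\ref{lem:avg}, applied to the indicator of $S\cup-S$, shows that the rates with $\alpha\in E_r$ have measure at most $12L$.

The excluded rates therefore have total measure at most $2(P+1)L+48C_2PL$. For a sufficiently large absolute constant $C_0$, this is less than $R/2$. Hence some $r\in(R/2,R]$ satisfies (i) and (ii). It also exceeds $L=|K|$, as the recovery algorithm requires. \hfill$\blacksquare$

\end{document}
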